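\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Asymptotic Normality of\\ Quadratic Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Robins, Li, Tchetgen Tchetgen and
van der Vaart that quadratic $U$-statistics with kernels concentrating near
the diagonal are asymptotically normal, conditionally on a binning of the
observations. The kernel is truncated and centred within the bins, after which
Stein's equation, a Taylor expansion and one moment computation finish the
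argument. No moment inequalities for $U$-statistics are needed, and the bin
counts never appear. The proof also removes two of the original conditions
and gives a rate in the Wasserstein distance.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Consider an i.i.d.\ sample $Z_r=(X_r,Y_r)$, $r=1,\ldots,n$, in which $X_r$
belongs to a measurable space $\X$ and $Y_r$ is real. A symmetric, measurable
kernel $K_n\colon\X\times\X\to\RR$ defines the $U$-statistic
\begin{equation}
U_n=\frac1{n(n-1)}\sum_{r\ne s}K_n(X_r,X_s)Y_rY_s.
\label{EqU}
\end{equation}
Such statistics serve to estimate quadratic functionals of densities and
regression functions. Robins, Li, Tchetgen Tchetgen and van der Vaart
\cite[Theorem~2.1]{RLTV} showed that $U_n$ is asymptotically normal if the
kernels concentrate suitably near the diagonal, even though its degenerate
part dominates. Their convergence holds conditionally on the cells of a
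partition of $\X$ into which the $X_r$ fall. The purpose of this paper is to
prove their theorem more simply.

The proof in \cite{RLTV} approximates $U_n$ by a sum of conditionally
independent $U$-statistics, one per cell, and applies Lyapounov's theorem.
The Lyapounov condition is checked with the Gin\'e--Lata{\l}a--Zinn inequality
\cite{GLZ}, decoupling, and a bound on binomial moments. The conditional mean
and variance are quadratic forms in the multinomial cell counts. They are
handled by a separate law of large numbers, proved with Poissonization,
Poisson--Charlier polynomials and a coupling.

Three observations make all these tools unnecessary. First, the moment
condition of the theorem allows the kernel to be truncated at a level where
fourth moments are harmless. Second, averaging over $M$ cells is a projection
of rank $M$, so that centring a kernel within every cell moves it in $L_2$ by
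at most $2\sqrt M$ times its operator norm. This disposes of the conditional
mean. Third, for a kernel centred in this way, Stein's equation bounds the
conditional distance to normality by the conditional expectation of a single
nonnegative variable. Only the \emph{unconditional} mean of that variable has
to be estimated, and the conditional variance is never computed.

Earlier work on unconditional normality for kernels that vary with $n$
includes \cite{Hall,JJ,deJong,BG}. The fourth-order terms counted below are
those of Hall \cite{Hall} and de Jong \cite{deJong}, and the latter also works
with tail and eigenvalue conditions. Stein's method was applied to degenerate
$U$-statistics in \cite{RR,DP,PS}, among others, and Decreusefond and Vuong
\cite{DV} develop it for conditionally independent variables. Our
Lemma~\ref{LemmaNormal} is an elementary case of this known technique, and is
proved in full. Restriction to diagonal blocks and a Hoeffding decomposition
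within cells already occur in \cite{RLTV}. The contribution here is the direct
reduction of the theorem to Lemma~\ref{LemmaNormal}, by two approximations of
the kernel. We know of no earlier proof of the conditional theorem other than
the original one. The only result quoted in our proof is the textbook bound on
the solution of Stein's equation.

Section~\ref{SectionMain} states the theorem and Section~\ref{SectionProof}
proves it. Section~\ref{SectionKernels} records a by-product for the usual
kernels, which is proved in an appendix and is not needed for the theorem.

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$ and $a_n\ll b_n$ for $a_n=o(b_n)$.
The norm of $L_2(G)$ is $\|\cdot\|_G$, the supremum norm is
$\|\cdot\|_\infty$, and $\sigma(V)$ is the standard deviation of $V$.

\section{Main result}
\label{SectionMain}
Let $G$ be the law of $X_1$, and put $\mu_q(x)=\E(|Y_1|^q\mid X_1=x)$. Each
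$K_n$ is taken to lie in $L_2(G\times G)$, and acts on $L_2(G)$ by
$K_na(x)=\int K_n(x,v)a(v)\,dG(v)$, with operator norm $\|K_n\|$. With
$k_n=\iint K_n^2\,(\mu_2\times\mu_2)\,d(G\times G)$, the conditions on the size
of the kernels are
\begin{equation}
\sup_n\|K_n\|<\infty,\qquad \frac{k_n}n\to\infty.
\label{EqSize}
\end{equation}

The other conditions refer to measurable partitions
$\X=\bigcup_{m=1}^{M_n}\X_{n,m}$. Put $p_n=\max_mG(\X_{n,m})$ and
\[
\alpha_{n,m}(q)=\int_{\X_{n,m}}\int_{\X_{n,m}}
|K_n|^q\,(\mu_q\times\mu_q)\,d(G\times G).
\]
We require that, for some $q>2$,
\begin{align}
\eta_n:=1-\frac1{k_n}\sum_m\alpha_{n,m}(2)&\to0,
\label{EqDiagonal}\\
L_n:=\frac1{k_n^{q/2}}\Bigl(\frac{p_n}n\Bigr)^{q/2-1}\sum_m\alpha_{n,m}(q)&\to0,
\label{EqMoment}\\
M_n&\lesssim n.
\label{EqCells}
\end{align}

Let $I_n=(I_{n,1},\ldots,I_{n,n})$, where $I_{n,r}=m$ if $X_r\in\X_{n,m}$. For
an integrable variable $V$ and a standard normal variable $N$, define
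\[
\Delta_n(V)=\E\sup_\psi\bigl|\E\bigl(\psi(V)\mid I_n\bigr)-\E\psi(N)\bigr|,
\]
where $\psi$ ranges over the $1$-Lipschitz functions on $\RR$. This is the
expected Wasserstein distance between the conditional law of $V$ and the
standard normal law. Since $I_n$ takes finitely many values, the supremum is
measurable.

\begin{theorem}
\label{TheoremMain}
Suppose that $\mu_2$ is bounded and that \eqref{EqSize}--\eqref{EqCells} hold.
Then, with $\e_n=\sqrt{n/k_n}+\sqrt{\eta_n}+L_n^{1/q}\to0$,
\begin{equation}
\Delta_n\Bigl(\frac{U_n-\E U_n}{\sigma(U_n)}\Bigr)\lesssim\e_n,
\qquad
\var U_n=\frac{2k_n}{n(n-1)}\bigl(1+O(\e_n)\bigr).
\label{EqConclusion}
\end{equation}
\end{theorem}

This contains Theorem~2.1 of \cite{RLTV}. That theorem assumes a bounded
$\mu_2$, conditions \eqref{EqSize}--\eqref{EqMoment}, and
\[
\max_m\frac{\alpha_{n,m}(2)}{k_n}\to0,\qquad p_n\to0,\qquad
\liminf_{n\to\infty}\,n\min_mG(\X_{n,m})>0.
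\]
The first two of these are not needed. The third implies \eqref{EqCells},
because $M_n\min_mG(\X_{n,m})\le1$. The conclusions in \cite{RLTV} are that
$\var U_n\sim2k_n/n^2$, and that the conditional law of the standardized
statistic given $I_n$ approaches the standard normal law in the bounded
Lipschitz distance, in probability. That distance is at most the Wasserstein
distance, so both follow from \eqref{EqConclusion} and Markov's inequality.

\section{Kernels}
\label{SectionKernels}
Conditions \eqref{EqDiagonal} and \eqref{EqMoment} are used only to truncate the
kernel. When this can be done directly, the partition need not be adapted to
the kernel at all.

\begin{proposition}
\label{PropKernels}
Suppose that $\mu_q$ is bounded for some $q>2$, that \eqref{EqSize} holds with
$k_n\ll n^2$, and that
\begin{equation}
\|K_n\|_\infty\lesssim k_n,\qquad \sup_x\|K_n(x,\cdot)\|_G^2\lesssim k_n.
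\label{EqKernelBounds}
\end{equation}
Then \eqref{EqConclusion} holds for every sequence of partitions with
$M_n\lesssim n$, with $\e_n=\sqrt{n/k_n}+(\sqrt{k_n}/n)^{(q-2)/(q+2)}$.
\end{proposition}

For example, let $G$ have a bounded Lebesgue density. Take a projection on
compactly supported, bounded wavelets of dimension $k$ on $[0,1]^d$, the
Dirichlet kernel of order $k$ on $[-\pi,\pi]$, or a convolution kernel
$k\phi(k(x_1-x_2))$ with $\phi$ even, bounded and integrable. In each case the
left sides in \eqref{EqKernelBounds} are $O(k)$. Thus \eqref{EqKernelBounds}
holds whenever $k_n$ is of the order $k$, as it is in the examples of
\cite[Section~4]{RLTV}.

\section{Proof of Theorem~\ref{TheoremMain}}
\label{SectionProof}
Take $n$ large and write $\e=\e_n$. Let $P$ be the law of $Z_1$, and call the
sets $\Z_m=\X_{n,m}\times\RR$ \emph{cells}. Cells of probability zero are
removed from the sample space. A kernel $u\in L_2(P\times P)$ has norm
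$\|u\|_2$, and defines an operator $T_ua(z)=\int u(z,w)a(w)\,dP(w)$ on $L_2(P)$
with $\|T_u\|\le\|u\|_2$. For symmetric $u$ put
\[
S(u)=\binom n2^{-1/2}\sum_{r<s}u(Z_r,Z_s).
\]
Then $U_n=\sqrt{k_n}\binom n2^{-1/2}S(f)$ for the kernel
\[
f(z_1,z_2)=K_n(x_1,x_2)y_1y_2/\sqrt{k_n},\qquad z_i=(x_i,y_i).
\]
This kernel satisfies
\begin{equation}
\|f\|_2=1,\qquad
\|T_f\|\le\frac{\|\mu_2\|_\infty\|K_n\|}{\sqrt{k_n}}\lesssim\frac\e{\sqrt n}.
\label{EqNormsf}
\end{equation}
Indeed, $T_fa(x,y)=yK_n\bar a(x)/\sqrt{k_n}$ for
$\bar a(x)=\E(Y_1a(Z_1)\mid X_1=x)$, and
$\|\bar a\|_G^2\le\|\mu_2\|_\infty\|a\|_P^2$ by the Cauchy--Schwarz inequality.

Call a symmetric kernel $h$ \emph{centred} if $\int_{\Z_m}h(z,w)\,dP(w)=0$ for
all $z$ and $m$. The proof has three steps: truncation, centring and normal
approximation. The hypotheses of the theorem are in force in all three.

\begin{lemma}
\label{LemmaTruncate}
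There is a symmetric kernel $g$ with
\begin{equation}
\|f-g\|_2\lesssim\e,\qquad \|g\|_\infty\lesssim\e n,\qquad
\sup_z\|g(z,\cdot)\|_P\lesssim\e\sqrt n.
\label{EqGood}
\end{equation}
\end{lemma}

\begin{lemma}
\label{LemmaCentre}
There is a centred kernel $h$ that satisfies \eqref{EqGood} in place of $g$.
\end{lemma}

\begin{lemma}
\label{LemmaNormal}
For this kernel, $\Delta_n(S(h))\lesssim\e$.
\end{lemma}

\subsection{Proof of Theorem~\ref{TheoremMain}}
A pair of indices has exactly one index in common with $2(n-2)$ other pairs,
and disjoint pairs give independent terms. This yields Hoeffding's formula
\[
\var S(u)=\var u(Z_1,Z_2)+2(n-2)\var\,(T_u1)(Z_1).
\]
The kernel of Lemma~\ref{LemmaCentre} has $T_h1=0$. Hence $\E S(h)=0$ and
$\sigma(S(h))=\|h\|_2=1+O(\e)$, while by \eqref{EqNormsf}
\[
\var S(f-h)\le\|f-h\|_2^2+2n\|T_f\|^2\lesssim\e^2.
\]
Therefore $\tau:=\sigma(S(f))=1+O(\e)$, which is the assertion on $\var U_n$.
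The standardized statistic is $V=(S(f)-\E S(f))/\tau$, and
\[
V-S(h)=(1-\tau)V+\bigl(S(f-h)-\E S(f-h)\bigr)
\]
has $L_2$-norm $O(\e)$. By Lemma~\ref{LemmaNormal},
$\Delta_n(V)\le\Delta_n(S(h))+\E|V-S(h)|\lesssim\e$. \qed

\subsection{Proof of Lemma~\ref{LemmaTruncate}}
Let $B=\bigcup_m\Z_m\times\Z_m$ and $b=\e\sqrt{n/p_n}$, and put
$g=f1_B1_{|f|\le b}$. By the definitions of $\eta_n$, $L_n$ and $\e$,
\[
\|f-g\|_2^2\le\eta_n+b^{2-q}\iint_B|f|^q\,d(P\times P)
=\eta_n+\e^{2-q}L_n\le2\e^2.
\]
Since $p_n\ge1/M_n$, we have $\|g\|_\infty\le b\le\e\sqrt{nM_n}\lesssim\e n$.
The function $g(z,\cdot)$ vanishes outside the cell of $z$, so
$\|g(z,\cdot)\|_P\le b\sqrt{p_n}=\e\sqrt n$. \qed

\subsection{Proof of Lemma~\ref{LemmaCentre}}
For $i=1,2$ let $\Pi_i$ replace a kernel by its $P$-average over the cell
containing its $i$th argument. These are commuting orthogonal projections in
$L_2(P\times P)$. Put $Q=(1-\Pi_1)(1-\Pi_2)$ and $h=Qg$. Then $h$ is symmetric
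and centred. By Jensen's inequality neither $\Pi_i$ increases $\|u\|_\infty$ or
$\sup_z\|u(z,\cdot)\|_P$, so the last two bounds in \eqref{EqGood} pass from
$g$ to $h$ at the cost of a factor $4$.

The functions $e_m=1_{\Z_m}/\sqrt{P(\Z_m)}$ are orthonormal, and
$\Pi_2f(z,w)=\sum_mT_fe_m(z)\,e_m(w)$. By symmetry, \eqref{EqCells} and
\eqref{EqNormsf},
\[
\|\Pi_1f\|_2^2=\|\Pi_2f\|_2^2=\sum_m\|T_fe_m\|_P^2\le M_n\|T_f\|^2\lesssim\e^2.
\]
Hence each of the three terms in $f-h=\Pi_1f+(1-\Pi_1)\Pi_2f+Q(f-g)$ has norm
$O(\e)$. \qed

\subsection{Proof of Lemma~\ref{LemmaNormal}}
From \eqref{EqNormsf} and $\|f-h\|_2\lesssim\e$ we have $\|h\|_2=1+O(\e)$ and
$\|T_h\|\lesssim\e$. Write $h_{rs}=h(Z_r,Z_s)$ for $r\ne s$. Given $I_n$ and
the other observations, $Z_r$ has the law $P$ conditioned on its cell. As $h$ is
centred,
\begin{equation}
\E\bigl(h_{rs}\mid I_n,(Z_t)_{t\ne r}\bigr)=0.
\label{EqDegenerate}
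\end{equation}
Put
\[
W=S(h),\qquad D_r=\binom n2^{-1/2}\sum_{s\ne r}h_{rs},\qquad
\Gamma=\frac12\sum_rD_r^2.
\]
Then $W=\frac12\sum_rD_r$, the variable $W-D_r$ does not involve $Z_r$, and
$\E\Gamma=\|h\|_2^2$ by \eqref{EqDegenerate}.

\medskip\noindent\emph{Stein's equation.}
For every $1$-Lipschitz function $\psi$, the equation
$F'(w)-wF(w)=\psi(w)-\E\psi(N)$ has a bounded solution such that $|F'|\le1$ and
$F'$ is $2$-Lipschitz \cite[Lemma~2.4]{CGS}. By \eqref{EqDegenerate},
\[
\E\bigl(WF(W)\mid I_n\bigr)
=\frac12\sum_r\E\bigl(D_r\,[F(W)-F(W-D_r)]\mid I_n\bigr).
\]
The expression in square brackets differs from $D_rF'(W)$ by at most $D_r^2$.
Hence
\[
\bigl|\E\bigl(\psi(W)\mid I_n\bigr)-\E\psi(N)\bigr|
\le\E\Bigl(|1-\Gamma|+\frac12\sum_r|D_r|^3\Bigm|I_n\Bigr).
\]
The right side does not depend on $\psi$. Taking the supremum, then the
expectation, and using the Cauchy--Schwarz inequality, we obtain
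\[
\Delta_n(W)\le\bigl|1-\|h\|_2^2\bigr|+\sigma(\Gamma)
+\|h\|_2\Bigl(\sum_r\E D_r^4\Bigr)^{1/2}.
\]
The conditioning has now disappeared. It remains to show that $\var\Gamma$ and
$\sum_r\E D_r^4$ are $O(\e^2)$.

\medskip\noindent\emph{Moments.}
Both bounds come from the expansion
\[
4\,\E\Gamma^2=\sum_{r,r'}\E D_r^2D_{r'}^2
=\binom n2^{-2}\sum_{r,r'}\ \sum_{s,t\ne r}\ \sum_{s',t'\ne r'}
\E\,h_{rs}h_{rt}h_{r's'}h_{r't'}.
\]
By \eqref{EqDegenerate} a term vanishes if some index occurs in only one of its
four factors. Every other term has $j=2$, $3$ or $4$ distinct indices, and there
are $O(n^j)$ terms for each $j$.
\begin{itemize}
\item If $j=2$, the term is
$\E h_{12}^4\le\|h\|_\infty^2\|h\|_2^2\lesssim\e^2n^2$.

\item If $j=3$, the term is $\E h_{12}^2h_{13}^2$ or $\E h_{12}^2h_{13}h_{23}$.
Since $2|h_{13}h_{23}|\le h_{13}^2+h_{23}^2$, its absolute value is at most
\[
\E h_{12}^2h_{13}^2\le\|h\|_2^2\sup_z\|h(z,\cdot)\|_P^2\lesssim\e^2n.
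\]

\item If $j=4$, every index occurs in exactly two factors, so $r\ne r'$. One
possibility is that $s=t$ and $s'=t'$. This gives at most $n^2(n-1)^2$ terms,
each equal to $\|h\|_2^4$. Otherwise $\{s,t\}=\{s',t'\}$, and the term is
\[
\E h_{13}h_{14}h_{23}h_{24}=\int\|T_h\,h(z,\cdot)\|_P^2\,dP(z)
\le\|T_h\|^2\|h\|_2^2\lesssim\e^2.
\]
\end{itemize}
Summing gives $\E\Gamma^2\le\|h\|_2^4+O(\e^2)$, that is,
$\var\Gamma\lesssim\e^2$. The sum $\sum_r\E D_r^4$ is the part of the expansion
with $r=r'$. Only the first two cases occur there, so it is $O(\e^2)$ as well.
\qed

\section{Appendix: proof for Section~\ref{SectionKernels}}

\begin{proof}[Proof of Proposition~\ref{PropKernels}]
The function $\mu_2\le\mu_q^{2/q}$ is bounded. Outside
Lemma~\ref{LemmaTruncate}, Section~\ref{SectionProof} uses neither
\eqref{EqDiagonal} nor \eqref{EqMoment}, and it needs of $\e=\e_n$ only that
$\sqrt{n/k_n}\le\e\to0$. It therefore suffices to find a symmetric $g$
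satisfying \eqref{EqGood}.

Let $A=(n/\sqrt{k_n})^{2/(q+2)}$, so that $A^{2-q}\le\e^2$ and
$A^2\sqrt{k_n}\le\e n$, and put $g=f1_{|y_1|\le A}1_{|y_2|\le A}$. By
\eqref{EqKernelBounds},
\[
\|f-g\|_2^2\le\frac{2A^{2-q}}{k_n}\iint K_n^2\,(\mu_q\times\mu_2)\,d(G\times G)
\lesssim\e^2.
\]
The same condition gives $\|g\|_\infty\lesssim A^2\sqrt{k_n}\le\e n$ and
$\sup_z\|g(z,\cdot)\|_P\lesssim A^2\le\e n/\sqrt{k_n}\lesssim\e\sqrt n$.
\end{proof}

\end{document}
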